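# When is greed good? The communication cost of partial correspondence recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unlabeled linear regression $\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W$, the greedy estimator of Zhang and Li [2023] can match one row without solving for the others. We ask what this saves when $\mathbf X$ and $\mathbf Y$ belong to different parties: how many bits must they exchange to match $k$ prescribed rows? Let $\mathbf B^*\in\mathbb R^{p\times m}$ be unknown and isotropic, let $\mathbf X$ have $N$ rows, and put $\rho^2=\mathsf{SNR}/(1+\mathsf{SNR})$. In an explicit high-dimensional regime, the answer is
$$\frac{k\,p\,\log_2N}{\rho^4(\sqrt k+\sqrt m)^2}.$$
For one-way protocols this holds at every SNR, with leading constant one. At bounded SNR, interaction gains at most a factor $2(1+\mathsf{SNR})$, and it gains nothing as $\mathsf{SNR}\to0$. Matching the rows one at a time is therefore asymptotically optimal exactly when $k=o(m)$.

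## 1 INTRODUCTION

Re-pairing the two halves of a sample is a classical statistical problem [DeGroot and Goel, 1980], and database merging is one of its main modern uses. A standard model is
$$\mathbf Y=\mathbf\Pi^*\mathbf X\mathbf B^*+\mathbf W,$$
with an unknown selection matrix $\mathbf\Pi^*$, an unknown signal $\mathbf B^*$ and noise $\mathbf W$.

Zhang and Li [2023] observed that often only a few correspondences are wanted. Their greedy rule matches row $i$ to $\operatorname{argmax}_j\langle Y_i,\mathbf Y^\top\mathbf XX_j\rangle$, and several rows are handled by repeating it. The rule still uses both databases in full, although databases awaiting a merger usually have different owners. How much must the owners tell each other to match one row? Do $k$ rows cost $k$ times as much?

**Related work.** Correspondence recovery with all data in one place is studied by Pananjady et al. [2018], Slawski et al. [2020], Lufkin et al. [2024] and Niu et al. [2026], among others. Identification from compressed data under a *known* joint law is studied by Westover and O'Sullivan [2008] and Tuncel [2009]. Our oracle case is of that kind and serves only as a baseline.

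The closest work concerns distributed estimation of correlations, from which we borrow three tools. Sending the position of a maximum is due to Hadar and Shayevitz [2019]. The inequality in Lemma 1 is due to Hadar et al. [2019], who build on Liu et al. [2017]. The device of shifting a correlation by common randomness also comes from Hadar et al. [2019].

In high dimensions, Sahasranand and Tyagi [2021] study correlation testing. Rahmani et al. [2025] show that estimating a $p\times m$ cross-covariance to accuracy $\varepsilon$ takes $\widetilde\Theta(pm/\varepsilon^2)$ bits with interaction. These results do not determine the cost of matching, which turns out to be far below the cost of estimating $\mathbf B^*$.

Our contributions are the following.

- We give a polynomial-time one-way protocol whose cost is the formula in the abstract. For one row it is a compressed form of the greedy rule.
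- We prove that its leading constant is optimal among one-way protocols at every SNR, including the noiseless case.
- We prove a lower bound for protocols with any number of rounds. It has the optimal order at bounded SNR and the optimal constant as $\mathsf{SNR}\to0$.

**Notations.** Rows $X_j,Y_i$ are column vectors. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A *frame* is a matrix with orthonormal columns, and a Haar frame is a uniformly random one. The standard Gaussian law in any dimension is $\gamma$. Entropy $\mathsf H$, relative entropy $D$ and mutual information $I$ are in nats. We write $a\ll b$ for $a=o(b)$, and "w.h.p." means with probability $1-o(1)$.

## 2 PROBLEM SETTING

The matrix $\mathbf X\in\mathbb R^{N\times p}$ has i.i.d. standard normal entries, and $\mathbf W\in\mathbb R^{n\times m}$ has i.i.d. $\mathsf N(0,\sigma^2)$ entries. The selection is a one-to-one map $\pi:[n]\to[N]$. Row $i$ is *matched* if $\pi(i)=i$, and at most $h$ rows are not matched.

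The signal has $m$ equal singular values, so its stable rank is $m$. Let $\mathsf{SNR}=\|\mathbf B^*\|_{\mathrm F}^2/(m\sigma^2)\in(0,\infty]$. After rescaling,
$$Y_i=\rho\,G^\top X_{\pi(i)}+\tau W_i,\qquad \rho^2=\frac{\mathsf{SNR}}{1+\mathsf{SNR}},\qquad \tau^2=1-\rho^2,$$
where $G$ is a $p\times m$ frame and $W_i\sim\gamma$.

Alice holds $\mathbf X$ and Bob holds $\mathbf Y$. They know the scalar parameters and a set $Q\subset[n]$ of $k$ queried rows, and they share random bits. After communicating, Alice outputs $\widehat\pi(i)$ for $i\in Q$. For a fixed $\delta\in(0,1)$ we require
$$\mathbb P(\widehat\pi(i)\ne\pi(i))\le\delta\quad\text{for all }i\in Q,\ G,\ \pi .$$

Let $\mathsf{CC}$ be the least worst-case number of bits that suffices. Let $\mathsf{CC}^\to$ be the least number when only Bob speaks, and $\mathsf{CC}_{\rm or}$ the least number when both parties know $G$. Then $\mathsf{CC}_{\rm or}\le\mathsf{CC}\le\mathsf{CC}^\to$. By relabeling, we may take $Q=[k]$.

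Throughout, $N\to\infty$ and, for a constant $c>0$,
$$\frac{\log N}{\rho^2}\ll m\ll\sqrt{p\log N},\qquad \frac{p\log N}{\rho^4}\ll n\le\frac N2,\qquad \max(k,m)\le h\le(1-c)n. \tag{1}$$
In particular $m/p\ll\rho^2$. At constant SNR with $\log N\asymp\log n$, the lower bounds on $m$ and $n$ are weaker than those of Zhang and Li [2023]. Isotropy, injectivity of $\pi$ and the upper bound on $m$ are additional restrictions. The conditions $N\ge2n$ and $h\ge\max(k,m)$ are used only in the lower bounds.

Put
$$\alpha=1-\frac hn,\qquad \lambda=(\sqrt k+\sqrt m)^2,\qquad F_{\rm or}=\frac{k\log_2N}{\rho^2},\qquad F=\frac{kp\log_2N}{\rho^4\lambda}.$$

*Table 1: Optimal one-way cost in units of $\log_2N$ bits, for $h=o(n)$ and $\delta\downarrow0$. Leading constants are exact.*

| | $k\ll m$ | $k\sim\kappa m$ | $m\ll k\ll p/\rho^2$ | $k\gg p/\rho^2$ |
|---|---|---|---|---|
| $\mathbf B^*$ known | $k/\rho^2$ | $k/\rho^2$ | $k/\rho^2$ | $k/\rho^2$ |
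| $\mathbf B^*$ unknown | $\dfrac{kp}{m\rho^4}$ | $\dfrac{\kappa}{(1+\sqrt\kappa)^2}\dfrac p{\rho^4}$ | $\dfrac p{\rho^4}$ | $k/\rho^2$ |

We repeatedly use a standard bound: the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$.

### 2.1 MINI-MAX LOWER BOUND

All our lower bounds use one instance. Let $G$ be Haar, let $J=\pi|_Q$ be a uniform injection into $\{n+1,\dots,N\}$, and let every other row be matched. We write

- $(X^\circ,Y^\circ)$ for the matched rows;
- $C$ for the remaining rows of $\mathbf X$;
- $X_Q\in\mathbb R^{k\times p}$ and $Y_Q\in\mathbb R^{k\times m}$ for the matrices with rows $X_{J(i)}$ and $Y_i$, $i\in Q$.

By fixing its randomness, we may take the protocol deterministic, with error at most $\delta$ on average over $i\in Q$. Let $M$ be its transcript. Since $\mathsf H(J)\ge k\log(N/2e)$, Fano's inequality applied to each row gives
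$$I(J;C,X^\circ,M)\ge(1-\delta-o(1))\,k\log N. \tag{2}$$

**Lemma 1** (Hadar et al. [2019]). *Let the parties' inputs $\mathsf x,\mathsf y$ be jointly Gaussian with standard marginals and cross-covariance of norm at most $r$. Let $P$ be the law of $(M,\mathsf x)$ under a $b$-bit interactive protocol, and let $\bar P$ be that law when the inputs are independent. Then $D(P\|\bar P)\le r^2\,b\log2$.*

For i.i.d. scalar pairs of correlation $r$, this follows from inequality (10) of that paper (its Theorems 4 and 5). In general, pass to canonical coordinates and pad with independent ones. Bob's input is then a locally noised copy of an input with all correlations equal to $r$. Condition on his noise and use convexity of $D$.

## 3 ORACLE CASE ESTIMATOR

Fix $\varepsilon\in(0,1)$ and a power of two $L\ge2$. Let $\mu$ be the expected maximum of $L$ independent standard normals, so that $\mu^2/(2\log L)\to1$ as $L\to\infty$. Implicit constants may depend on $\varepsilon,L,c$. Put $d_0=\lceil(2+2\varepsilon)\log N/(\rho^2\mu^2)\rceil$. By (1), $Ld_0\le m$ for large $N$.

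**Algorithm 1** (Oracle protocol for row $i$).

1. Bob splits the first $Ld_0$ coordinates of $Y_i$ into blocks of length $L$ and sends the position of each block's maximum. Let $\omega\in\{0,1\}^m$ mark these positions.
2. Alice outputs $\operatorname{argmax}_j\langle G\omega,X_j\rangle$.

**Theorem 2.** $(1-\delta-o(1))F_{\rm or}\le\mathsf{CC}_{\rm or}\le(1+o(1))F_{\rm or}$.

*Proof.* The true score is $\rho\langle\omega,Y_i\rangle+O_P(\sqrt{d_0})=(1+o_P(1))\rho\mu d_0$. Every other score is $\mathsf N(0,d_0)$, so w.h.p. all of them are below $\sqrt{2d_0\log N}$ and the true row wins. The cost is
$$kd_0\log_2L\sim(1+\varepsilon)\frac{2\log L}{\mu^2}F_{\rm or}.$$
Let $\varepsilon\to0$ and $L\to\infty$.

For the lower bound, condition on $(G,X^\circ,Y^\circ)$, which is independent of $J$. Given also $J$, the pair $(C,Y_Q)$ satisfies Lemma 1 with $r=\rho$, and $\bar P$ does not depend on $J$. The left side of (2) is therefore at most $\rho^2b\log2$. ∎

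## 4 NON-ORACLE CASE ESTIMATOR

The greedy score of Zhang and Li [2023] equals $\langle z,X_j\rangle$ with $z=\sum_l\langle Y_i,Y_l\rangle X_l$. Bob can convey a useful substitute for $z$ by pointing to rows $Y_l$ that are well aligned with $Y_i$.

With several queries he can do better, by pointing along directions that serve all of them at once, as in multicast beamforming [Sidiropoulos et al., 2006]. The top singular directions of $Y_Q$ are the right choice, and their squared singular values are close to $\lambda$.

**Algorithm 2** (Non-oracle protocol). Bob chooses an $m\times d$ frame $V=(v_1,\dots,v_d)$ and weights $\omega_i\in\mathbb R^d$, as specified in Section 4.2. The frame is never sent.

1. Using shared randomness, draw a uniform ordered sample $\mathcal T$ of $dTL$ distinct rows from a pool $\mathcal P\subset[n]$. Split it into groups $\mathcal T_1,\dots,\mathcal T_d$, each made of $T$ blocks of length $L$.
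2. Bob sends the weights. For block $t$ of group $a$, he also sends the position of the *winner* $l_{a,t}$, the row maximizing $\langle Y_l,v_a\rangle$.
3. Alice outputs
$$\widehat\pi(i)=\operatorname{argmax}_{j\notin\mathcal T}\langle z_i,X_j\rangle,\qquad z_i=\sum_{a,t}\omega_{i,a}X_{l_{a,t}}.$$

### 4.1 MAIN RESULTS FOR NON-ORACLE ESTIMATOR

All three results assume (1).

**Theorem 3.** *At every SNR, Algorithm 2 gives*
$$\mathsf{CC}^\to\le\begin{cases}(\alpha^{-2}+o(1))F,& k\ll p/\rho^2,\\ O(F_{\rm or}),&k\gtrsim p/\rho^2,\\ (1+o(1))F_{\rm or},&k\gg p/\rho^2.\end{cases}$$

**Theorem 4.** *At every SNR, $\mathsf{CC}^\to\ge(1-\delta-o(1))F$.*

**Theorem 5.** *If $\mathsf{SNR}=O(1)$, then*
$$\mathsf{CC}\ge(1-\delta-o(1))\,\frac{\tau^2(1+\tau)}2\,F .$$

Theorems 2–4 establish Table 1. The factor $\tau^2(1+\tau)/2$ is at least $1/(2+2\,\mathsf{SNR})$ and tends to one as $\mathsf{SNR}\to0$. Hence $\mathsf{CC}^\to\asymp F+F_{\rm or}$ for every $k$, and the same holds for $\mathsf{CC}$ at bounded SNR.

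**Remark 6.** Let $h=o(n)$ and $k\ll p/\rho^2$. Repeating the best single-row protocol costs $(1+\sqrt{k/m})^2$ times the one-way optimum, which is a factor of four at $k=m$. Once $k\gg m$, further rows are free to first order until $k$ reaches $p/\rho^2$.

**Comparison with prior work.** Run as stated, the greedy rule needs $n$ inner products from Bob per query, or all of $\mathbf Y$. Estimating $\mathbf B^*$ to small constant relative error takes $\widetilde\Theta(pm)$ bits at constant SNR [Rahmani et al., 2025]. At constant SNR, one correspondence costs only $\Theta((p/m)\log N)=o(p)$ bits, and $p$ correspondences cost $\Theta(p\log N)$ bits.

### 4.2 PROOF OF THEOREM 3

**Stage I: parameters.** By passing to subsequences, it suffices to treat four cases.

- **(A)** $k\ll m$. Run the protocol separately for each $i$, with $d=1$, $v_1=Y_i/|Y_i|$ and $\omega_i=1$. Put $\ell=m$.
- **(B)** $k/m\to\kappa\in(0,\infty)$. Let $V$ hold the top $d$ right singular vectors of $Y_Q$. Put $\ell=d\lambda/k$.
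- **(C)** $m\ll k\ll p/\rho^2$. Let $V$ hold the first $d$ coordinate vectors. Put $\ell=d\lambda/k\sim d$.
- **(D)** $k\gtrsim p/\rho^2$. Let $V$ hold the first $d=Ld_0$ coordinate vectors, and take $\omega_i$ from Algorithm 1.

The pool is $[n]\setminus Q$ in (B) and $[n]$ otherwise.

In (B) and (C), choose $d$ with
$$\log N/\rho^2\ll d\ll\min\{m,\ p\log N/(\rho^4k)\}.$$
In these two cases, $\omega_i$ is $V^\top Y_i$ with entries clipped to $[-K,K]$ and rounded to multiples of $1/K$.

Take
$$T=\Big\lceil\frac{(2+2\varepsilon)\,p\log N}{\alpha^2\mu^2\rho^4\ell}\Big\rceil\ \text{ in (A)–(C)},\qquad T=\lceil C_0\,p/\rho^2\rceil\ \text{ in (D)},$$
with $C_0$ a large constant. In every case $T\to\infty$ and $|\mathcal T|=O(p\log N/\rho^4)=o(n)$.

In (B) and (C), let the integer $K\to\infty$ so slowly that $K^2\ll\min\{d,T,n/|\mathcal T|\}$ and $kd\log K\ll F$. In (A) and (D), put $K=1$.

In (A)–(C), the number of bits sent is
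$$(1+\varepsilon+o(1))\frac{2\log L}{\mu^2}\,\alpha^{-2}F.$$
In (D), it is the cost of Algorithm 1 plus $O(p\log N/\rho^4)$. Since $\varepsilon$ and $L$ are arbitrary, it remains to show that a given row is recovered w.h.p., for any $G$ and $\pi$.

Fix $i$ and write $\omega=\omega_i$, $z=z_i$. The pair $(V,\omega)$ is determined by the rows of $\mathbf Y$ in $\mathcal R$, where $\mathcal R=Q$ in (B) and $\mathcal R=\{i\}$ otherwise. We condition on $\mathcal T\cap\mathcal R=\emptyset$, which holds w.h.p. Then $\mathcal T$ is a uniform sample from $[n]\setminus\mathcal R$, and w.h.p. $\pi(i)\notin\mathcal T$.

Let $\alpha'\ge\alpha-o(1)$ be the fraction of matched rows in $[n]\setminus\mathcal R$, and put
$$\eta=\rho\alpha'\mu T,\qquad \theta=\frac{\eta^2}{Tp+\eta^2},\qquad s^2=|\omega|^2(Tp+\eta^2).$$
We claim that w.h.p. $|\omega|^2\asymp d$ and
$$\rho\sqrt\theta\,\frac{\langle\omega,V^\top Y_i\rangle}{|\omega|}\ge\sqrt{(2+\varepsilon)\log N}, \tag{3}$$
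and also that
$$\rho\sqrt\theta\max_{l\in\mathcal R}|V^\top Y_l|=O_P(\sqrt{\log N}),\qquad \rho\sqrt\theta\max_{l\in\mathcal R\setminus\{i\}}\frac{|\langle\omega,V^\top Y_l\rangle|}{|\omega|}=o_P(\sqrt{\log N}). \tag{4}$$

In (D), the law of large numbers gives $\langle\omega,V^\top Y_i\rangle/|\omega|=(1+o_P(1))\mu\sqrt{d_0}$ and $|V^\top Y_i|^2=O_P(d_0)$. Taking $C_0$ large makes $\theta$ close enough to one, and the claim follows.

In (A)–(C), we have $\ell\gg\log N/\rho^2$. Hence $\theta\to0$ and
$$\rho^2\theta\ell\sim(\alpha'/\alpha)^2(2+2\varepsilon)\log N .$$
This settles (A), since $|Y_i|^2=(1+o_P(1))m$. In (B) and (C) we have $\ell\asymp d$, so it suffices to prove
$$\max_{l,l'\in\mathcal R}\big|\langle V^\top Y_l,V^\top Y_{l'}\rangle-\ell\,\mathbf 1_{l=l'}\big|=o_P(d),\qquad|\omega-V^\top Y_i|^2=o_P(d). \tag{5}$$

In (C), the first statement is the law of large numbers. In (B), $Y_Q$ is standard Gaussian because $\pi$ is injective. As $d=o(m)$, the norm bound and the Marchenko–Pastur law show that its top $d$ squared singular values are $(1+o_P(1))\lambda$.

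The corresponding left singular subspace is uniformly distributed, and $d\gg\log k$. Apply the Johnson–Lindenstrauss lemma to the coordinate vectors and their pairwise sums and differences. It shows that the projector onto this subspace has entries $(d/k)(\mathbf 1_{l=l'}+o_P(1))$, uniformly in $l,l'$. This gives the first statement in (5).

For the second statement, the quantization error is at most $K^{-2}\big(d+\sum_a\langle v_a,Y_i\rangle^4\big)$. The sum is $O_P(d)$. In (C) this is clear, and in (B) it holds because a coordinate of a uniform unit vector in $\mathbb R^k$ has fourth moment at most $3/k^2$.

**Stage II: the conditional mean of $z$.** For $l\in\mathcal T_a$ put $g_l=\langle Y_l,v_a\rangle$. Given $\mathcal T$ and $Y_{\mathcal R}$, these variables are i.i.d. standard normal. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal T$, $Y_{\mathcal R}$ and the $g_l$. It determines the winners.

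Given $\mathcal G$, the rows $X_j$ are independent Gaussians with covariance at most $I$ and mean $\rho Gu_j$, where
$$u_j=\begin{cases}Y_l,&j=\pi(l),\ l\in\mathcal R,\\ g_lv_a,&j=\pi(l),\ l\in\mathcal T_a,\\0,&\text{otherwise.}\end{cases}$$
Note that $\max_j|u_j|^2=O_P(m)$. We claim that
$$\bar z:=\mathbb E[z\mid\mathcal G]=\eta\,GV(\omega+e)+\rho Ge',\qquad|e|=o_P(\sqrt d), \tag{6}$$
where $|e'|=O_P(m^{3/2})$ in (B) and w.h.p. $e'=0$ otherwise. Three kinds of winners contribute to $\sum_{a,t}\omega_au_{l_{a,t}}$.

*Matched winners* contribute $\sum_a\omega_aR_av_a$, where $R_a$ is the sum of their values $g_l$ in group $a$. The winners form a uniform sample without replacement, independent of the i.i.d. block maxima. Thus $\mathbb ER_a=\alpha'\mu T$ and $\operatorname{Var}R_a=O(T)$. This gives the main term and a part of $e$ with squared norm $O_P(K^2d/T)$.

*Winners of the form $\pi(l)\neq l$ with $l\in\mathcal T$* contribute a vector in the span of $V$. Its $v_a$-coordinate has absolute value at most
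$$K\sum_{l\in\mathcal T_a}|g_l|\,\mathbf 1\{\pi(l)\in\mathcal T\setminus\{l\}\}.$$
By Cauchy–Schwarz, this has second moment $O(K^2T^2|\mathcal T|/n)$. The resulting part of $e$ has squared norm $O_P(K^2d|\mathcal T|/n)$.

*Winners in $\pi(\mathcal R)$* form $e'$. Outside (B), w.h.p. there are none. In (B), $|e'|\le K\sqrt k\,\|Y_Q\|=O_P(m^{3/2})$. This proves (6).

In (B), $s\gtrsim\sqrt{dTp}\gtrsim p\sqrt{\log N}\gg m^2/\sqrt{\log N}$. Hence in all cases
$$|e'|=o_P(s),\qquad |e'|\max_j|u_j|=o_P(s\sqrt{\log N}).$$

**Stage III: the scores.** Given $\mathcal G$, the vector $z-\bar z$ is Gaussian with covariance at most $T|\omega|^2I$. With (6), this gives $|z|\le(1+o_P(1))s$. For $j\notin\mathcal T$, write
$$\langle z,X_j\rangle=\rho\langle\bar z,Gu_j\rangle+\rho\langle z-\bar z,Gu_j\rangle+\langle z,X_j-\rho Gu_j\rangle .$$

Given $\mathcal G$ and $z$, the third term is a centered Gaussian with variance at most $|z|^2$. It is $O_P(s)$ for $j=\pi(i)$, and its maximum over $j$ is at most $(1+o_P(1))s\sqrt{2\log N}$.

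Given $\mathcal G$, the second term is a centered Gaussian with variance $O_P(s^2m/p)$. It is therefore $o_P(s\sqrt{\log N})$, uniformly in $j$.

Up to an error of the same size, the first term equals
$$s\,\rho\sqrt\theta\,\langle\omega+e,V^\top u_j\rangle/|\omega| .$$

- For $j=\pi(i)$, this is at least $(1-o_P(1))s\sqrt{(2+\varepsilon)\log N}$, by (3) and (4).
- For the other $j\in\pi(\mathcal R)$, it is uniformly $o_P(s\sqrt{\log N})$, by (4).
- For $j\in\pi(\mathcal T)$, it is at most $s\sqrt\theta\max_l|g_l|\,(K+|e|)/|\omega|$. This is again $o_P(s\sqrt{\log N})$, since $\theta\to0$ in (A) and $K\ll\sqrt d$ otherwise.
- For all remaining $j$, it is zero.

Thus w.h.p. $\pi(i)$ has the largest score. ∎

### 4.3 PROOF OF THEOREM 4

We begin with a reduction and a lemma that also serve Theorem 5.

**Reduction to $k\asymp m$.** Pass to a subsequence along which $k/m$ converges in $[0,\infty]$. If $k\gg m$, keep only $\lceil m/\varepsilon\rceil$ queries. If $k\ll m$, run the protocol on $\lfloor\varepsilon m/k\rfloor$ disjoint query sets. This answers about $\varepsilon m\le h$ queries with the same error per row.

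In both cases, the bound for $k\asymp m$ implies the desired bound up to a factor $(1+\sqrt\varepsilon)^{-2}$. We may therefore assume $k\asymp m$. Then (1) gives
$$m^3/p=o(k\log N). \tag{7}$$

**Lemma 7.** *Let $\Gamma$ be an $r\times p$ standard Gaussian matrix and $\Gamma_1$ its first $q$ columns, with $p-q\ge r+1$. Let $A$ be the first $q$ rows of a Haar $p\times r$ frame. Then*
$$D(P_{\sqrt pA}\|\gamma)\le I(\Gamma\Gamma^\top;\Gamma_1)\le\frac{r(r+1)}2\log\frac p{p-q}.$$

*Proof.* Put $\Sigma=\Gamma\Gamma^\top$. We may take $A^\top=\Sigma^{-1/2}\Gamma_1$, which is independent of $\Sigma$. Hence
$$I(\Sigma;\Gamma_1)=\mathsf H(\Gamma_1)-\mathsf H(A)-\tfrac q2\,\mathbb E\log\det\Sigma .$$
Since $\sqrt pA$ has the second moments of $\gamma$,
$$D(P_{\sqrt pA}\|\gamma)=\mathsf H(\Gamma_1)-\mathsf H(A)-\tfrac{qr}2\log p .$$
Jensen's inequality gives the first bound.

Next, $I(\Sigma;\Gamma_1)=w(p)-w(p-q)$, where $w(\nu)$ is the entropy of the standard $r\times r$ Wishart law with $\nu$ degrees of freedom. Differentiating the usual formula for this entropy gives
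$$w'(\nu)=\frac r2-\frac{\nu-r-1}4\sum_{j=0}^{r-1}\psi'\Big(\frac{\nu-j}2\Big)\le\frac{r(r+1)}{2\nu},$$
because the trigamma function satisfies $\psi'(x)\ge1/x$. Integrate over $[p-q,p]$. ∎

**Stage I: replicating the queries.** Let $\Psi$ be any random variable jointly distributed with the Haar frame $G$. For a fixed matrix $y$ with $m$ columns, put
$$X_y=(\rho y+\tau Z)G^\top+Z'(I-GG^\top),\qquad\varphi(y)=\mathbb E\,D(P_{X_y\mid\Psi}\|\gamma),$$
where $Z,Z'$ are fresh standard Gaussian matrices. Given $G$, the matrix $X_y$ has the law of the design rows conditioned on their responses being $y$.

Fix $\varepsilon\in(0,1)$. We will show that, uniformly over $\Psi$ and over $y\in\mathbb R^{k\times m}$ with $\|y\|^2\le(1+\varepsilon)\lambda$,
$$\varphi(y)\le(1+o(1))\frac{1+3\varepsilon}{1-\varepsilon}\cdot\frac{\rho^2\lambda}p\,I(G;\Psi)+O(m^3/p). \tag{8}$$
The difficulty is that $\Psi$ may be tailored to $y$. We remove this advantage by embedding many copies of $y$ in a fresh Gaussian matrix.

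The function $\varphi$ is nonnegative and invariant under left multiplication by orthogonal matrices. It is also superadditive under stacking rows, because $\gamma$ is a product measure.

Fix an integer $r$ with $\sqrt{(1+3\varepsilon)r}-2\ge\sqrt{(1+\varepsilon)r}$. Put $k'=\lceil(1+3\varepsilon)r\lambda\rceil$, so that $k'\ge rk+m$. Let $Y'$ be a $k'\times m$ standard Gaussian matrix independent of $(G,\Psi)$. W.h.p.,
$$Y'^\top Y'\succeq(\sqrt{k'}-2\sqrt m)^2I\succeq r\,y^\top y .$$

On this event, stack $r$ copies of $y$, the matrix $(Y'^\top Y'-ry^\top y)^{1/2}$, and enough zero rows to reach height $k'$. The result has the same column Gram matrix as $Y'$, so it is an orthogonal matrix times $Y'$. Thus $\varphi(Y')\ge r\varphi(y)$ on this event, and
$$(1-o(1))\,r\varphi(y)\le\mathbb E\varphi(Y'). \tag{9}$$

**Stage II: fresh queries.** Realize $Y'=\rho X'G+\tau W'$ with fresh standard Gaussian $X',W'$. Each of $X'$ and $Y'$ is, on its own, independent of $\Psi$. Therefore
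$$\mathbb E\varphi(Y')=I(X';Y',\Psi)=I(Y';X',\Psi)=\mathbb E\,D(P_{Y'\mid X',\Psi}\|\gamma).$$
By the Gaussian logarithmic Sobolev inequality [Gross, 1975], the channel $x\mapsto\rho x+\tau W'$ contracts relative entropy to $\gamma$ by the factor $\rho^2$. Hence
$$\mathbb E\varphi(Y')\le\rho^2\big[I(X'G;X')+I(X'G;\Psi\mid X')\big]. \tag{10}$$
The law of $X'G$ given $X'$ depends only on $X'X'^\top$. So the first term in the bracket is $O(m^3/p)$, by Lemma 7.

For the second term, let $O$ be an independent Haar orthogonal matrix. Let $A$ consist of the first $q=\lfloor(1-\varepsilon)p\rfloor$ rows of $O^\top G$. Since $A$ is independent of $O$, Lemma 7 gives
$$\mathbb E\,D(P_{\sqrt pA\mid O,\Psi}\|\gamma)=I(A;\Psi\mid O)+D(P_{\sqrt pA}\|\gamma)\le I(G;\Psi)+O(m^2).$$

The matrix $A$ contains $\lfloor q/k'\rfloor$ disjoint blocks of $k'$ rows. Each block records the projection of $G$ onto a uniformly random $k'$-dimensional subspace, as $X'G$ does. The expected divergence of each block is therefore at least $I(X'G;\Psi\mid X')$. By superadditivity,
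$$I(X'G;\Psi\mid X')\le\frac{I(G;\Psi)+O(m^2)}{\lfloor q/k'\rfloor}.$$
Together with (9) and (10), this proves (8).

**Stage III: the protocol.** Consider a one-way protocol with $b$ bits. The matrix $Y_Q$ is independent of $(G,J)$. Condition on $Y_Q=y$ and take $\Psi=(M,X^\circ)$.

Apply Lemma 1 to the matched rows for each value of $G$. The reference law does not depend on $G$, so
$$I(G;\Psi)\le\rho^2b\log2 .$$

Since only Bob speaks, $\Psi$ and $(J,C)$ are independent given $G$. Given $J$, the selected rows of $C$ are distributed as $X_y$, and its other rows are independent standard Gaussians. Comparing with the law $\gamma\otimes P_\Psi$ gives
$$I(J;C,\Psi\mid Y_Q=y)\le\varphi(y).$$

Use (8) when $\|y\|^2\le(1+\varepsilon)\lambda$, which holds w.h.p., and use the trivial bound $k\log N$ otherwise. By (2) and (7),
$$(1-\delta-o(1))\,k\log N\le(1+o(1))\frac{1+3\varepsilon}{1-\varepsilon}\cdot\frac{\rho^4\lambda}p\,b\log2 .$$
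Letting $\varepsilon\to0$ completes the proof. ∎

### 4.4 PROOF OF THEOREM 5

Again $k\asymp m$. When Alice also speaks, the conditional independence used above fails. Instead we reveal a frame $G_0$ that is very close to $G$ but says almost nothing about $J$. The parties must then pay to detect the difference.

**Stage I: an uninformative neighbor of $G$.** Let $W_Q$ be the noise in the queried rows, and put
$$\Phi=X_QG,\qquad S=X_QX_Q^\top,\qquad U=X_Q^\top S^{-1/2},\qquad A=U^\top G=S^{-1/2}\Phi .$$
The matrix $S-\Phi\Phi^\top$ is Wishart with $p-m$ degrees of freedom and is independent of $\Phi$. In particular $\|A\|<1$ almost surely, and we can write
$$G=UA+\widetilde U(I-A^\top A)^{1/2},$$
where $(U,\widetilde U)$ is a $p\times(k+m)$ frame.

Rotating $X_Q$ and $G$ together preserves their joint law and fixes $(S,\Phi,W_Q)$. So $(U,\widetilde U)$ is Haar and independent of that triple. Also $S$ is independent of $(U,G)$, and hence of $A$.

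Let $Z=\tau\Phi-\rho W_Q$. This matrix is standard Gaussian and independent of $Y_Q$, and $\Phi=\rho Y_Q+\tau Z$. With a fresh Wishart matrix $S'$ having $p-m$ degrees of freedom, define
$$S_0=ZZ^\top+S',\qquad A_0=S_0^{-1/2}Z,\qquad G_0=UA_0+\widetilde U(I-A_0^\top A_0)^{1/2}.$$
Then $G_0$ is a frame, and $A_0$ has the law of $A$.

The triple $(X_Q,Y_Q,G_0)$ is a function of $(S,Y_Q,A_0,U,\widetilde U)$. Suppose that $S$ is replaced by an independent copy. Then $S$, $Y_Q$, $A_0$ and $(U,\widetilde U)$ are mutually independent. It follows that $(X_Q,G_0)$ has the law of $(X_Q,G)$, and that $X_Q$ is independent of $(Y_Q,G_0)$.

Mutual information is the least divergence from a product law. Data processing and Lemma 7 therefore give
$$I(X_Q;Y_Q,G_0)\le I(S;Y_Q,A_0)\le I(S;\Phi)=O(m^3/p).$$
Put $\Theta=(C,Y_Q,G_0)$. Since $J$ is independent of $C$, (7) yields
$$I(J;\Theta)\le I(J,C;Y_Q,G_0)=I(X_Q;Y_Q,G_0)=o(k\log N). \tag{11}$$

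**Stage II: the distance between the frames.** The matrix $\Phi-Z=\rho Y_Q-(1-\tau)Z$ has i.i.d. Gaussian entries of variance
$$\rho^2+(1-\tau)^2=\frac{2\rho^2}{1+\tau}.$$
Both $\sqrt pS^{-1/2}$ and $\sqrt pS_0^{-1/2}$ are within $O_P(\sqrt{m/p})=o_P(\rho)$ of $I$. Also $\|\Phi\|,\|Z\|=O_P(\sqrt\lambda)$. Consequently $\|A\|,\|A_0\|=o_P(1)$ and
$$\|A-A_0\|\le(1+o_P(1))\beta,\qquad\beta^2:=\frac{2\rho^2\lambda}{(1+\tau)p}.$$

Put $E=(I-A^\top A)^{1/2}-(I-A_0^\top A_0)^{1/2}$. The square root is 1-Lipschitz in operator norm on matrices $\succeq I/4$. So w.h.p.
$$\|E\|\le(\|A\|+\|A_0\|)\,\|A-A_0\|=o_P(\beta).$$

For $\Delta=G-G_0$ we have
$$\Delta=U(A-A_0)+\widetilde UE,\qquad G_0^\top\Delta=A_0^\top(A-A_0)+(I-A_0^\top A_0)^{1/2}E .$$
Hence there is an event $\mathcal E$ of probability $1-o(1)$, determined by $(G,G_0)$, on which
$$\|\Delta\|\le(1+o(1))\beta,\qquad\|G_0^\top\Delta\|=o(\beta). \tag{12}$$

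**Stage III: the price of the difference.** Given $(\Theta,J,G)$, the matched rows are i.i.d. Gaussian pairs with cross-covariance $\rho G$. Let $P_G$ be the conditional law of $(M,X^\circ)$. Let $P_{G_0}$ be the law obtained when the cross-covariance is $\rho G_0$ instead. The latter depends only on $\Theta$.

Fix $\varepsilon\in(0,1)$ and put $\zeta=1-\varepsilon\tau^2$. Generate each matched pair as
$$\mathsf x=\sqrt\zeta\,G_0\xi+(I-\zeta G_0G_0^\top)^{1/2}\tilde{\mathsf x},\qquad \mathsf y=\frac\rho{\sqrt\zeta}\,\xi+\sqrt{1-\rho^2/\zeta}\;\tilde{\mathsf y},$$
where $\xi\sim\gamma$ is independent of the standard Gaussian vectors $(\tilde{\mathsf x},\tilde{\mathsf y})$.

If $\tilde{\mathsf x}$ and $\tilde{\mathsf y}$ are independent, the pair $(\mathsf x,\mathsf y)$ has cross-covariance $\rho G_0$. It has cross-covariance $\rho G$ if they are jointly Gaussian with cross-covariance
$$\Lambda=\rho\,(1-\rho^2/\zeta)^{-1/2}(I-\zeta G_0G_0^\top)^{-1/2}\Delta .$$
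Bounded SNR keeps $\tau$ bounded away from zero. On $\mathcal E$, (12) therefore gives
$$\|\Lambda\|^2\le\frac{\rho^2}{(1-\varepsilon)\tau^2}\Big(\|\Delta\|^2+\frac{\|G_0^\top\Delta\|^2}{\varepsilon\tau^2}\Big)\le(1+o(1))\frac{\rho^2\beta^2}{(1-\varepsilon)\tau^2}=o(1).$$
In particular $\Lambda$ is a valid cross-covariance.

Condition on all the vectors $\xi$ and apply Lemma 1 to the residual pairs. By data processing,
$$D(P_G\|P_{G_0})\le\|\Lambda\|^2\,b\log2 .$$
Revealing the indicator of $\mathcal E$ costs at most $\log2$. Hence
$$I(J;M,X^\circ\mid\Theta)\le\log2+\mathbb P(\mathcal E^c)\,k\log N+(1+o(1))\frac{\rho^2\beta^2}{(1-\varepsilon)\tau^2}\,b\log2 .$$

Adding (11) and comparing with (2), we obtain
$$(1-\delta-o(1))\,k\log N\le\frac{1+o(1)}{1-\varepsilon}\cdot\frac{2\rho^4\lambda}{\tau^2(1+\tau)p}\,b\log2 .$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 5 CONCLUSION

We have determined how the communication cost of partial correspondence recovery depends on the number of rows requested. With an unknown signal, the cost grows linearly while $k\ll m$, levels off at $p\log_2N/\rho^4$, and joins the oracle cost once $k\gg p/\rho^2$. The first transition is governed by the spectral edge $(\sqrt k+\sqrt m)^2$ of the queried responses.

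Three quantities remain open within regime (1): the interactive constant at fixed SNR, the interactive order as $\mathsf{SNR}\to\infty$, and the leading constant at $k\asymp p/\rho^2$. Unequal singular values, selections with repeated rows, and $m\gtrsim\sqrt{p\log N}$ are not treated here.
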